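# Mixed Evidential Updating: Bayes' Rule and the Conflict-Free Dempster Rule on Convex Sets Capture Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a belief function on an explicitly listed frame, regard it as a convex set of probability functions, and update it on some items of evidence by Bayes' rule and on others by Dempster's. We assume that the Bayesian evidence has positive lower probability and that the Dempster evidence involves no conflict. Dempster's rule is extended to convex sets by maximum likelihood conditioning. Under either rule alone, the resulting probability intervals can be approximated in randomized polynomial time. For the mixture we prove the following. (1) Every closed convex set of probability functions is approximated arbitrarily well by taking a belief function on a refined frame and updating it three times: by Bayes, by Dempster, and by Bayes. (2) Approximating an upper probability, to within any constant less than 1/2, is PSPACE-complete. If the number of changes of rule is bounded, the problem lies in the polynomial hierarchy, and every level of the hierarchy is reached by some bound. (3) Up to polynomial changes of length and exponentially small error, the convex sets described by mixed updating on refined frames are just the convex hulls of sets described by quantified Boolean formulas. (4) If only the intervals are retained after each Bayesian step, so that Dempster's rule needs no extension, approximation is still #P-hard.

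---

**1.** Kyburg (1984) compared Dempster/Shafer updating with the Bayesian updating of convex sets of probability functions, and asked what each can do and at what cost. He observed that belief functions are special convex sets, and that Dempster conditioning gives intervals contained in the Bayesian ones. He judged the computational burdens of the two approaches to be much alike.

Near the end he considered a division of labor: let Bayes' rule handle the evidence that is statistical, and Dempster's rule the evidence that is not. He noted that although each rule is indifferent to the order of the evidence, a mixture of the two need not be, and he left the treatment of mixed evidence as a problem.

We shall determine what such a mixture can represent and what it costs. Much more is involved than dependence on order. Starting from a belief function, neither rule alone ever produces lower probabilities that fail to be a belief function. Together they approximate every convex set. Either rule alone is easy to apply approximately. Together they can carry out any computation that fits in polynomial space, because changes from one rule to the other do the work of alternating quantifiers.

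**2.** Much is known about the rules separately. Fagin and Halpern (1991) and Jaffray (1992) showed that Bayesian conditionalization of a belief function yields lower probabilities that again form a belief function. Wasserman (1990) gave the posterior bounds for a general likelihood. Retaining only these bounds loses information, a problem studied by Chrisman (1995). Gilboa and Schmeidler (1993) identified Dempster conditioning with the conditionalization of just those probability functions that make the evidence most probable. This description makes sense for any convex set, and we shall use it. Gong and Meng (2021) give a recent comparison of the rules.

As for computation, Orponen (1990) proved that evaluating Dempster's rule exactly is #P-complete, but sampling gives good approximations (see note 1). Inference with convex sets is also hard in credal networks (de Campos and Cozman, 2005; Mauá et al., 2014), where a short description specifies an exponentially large frame. Our frames are listed atom by atom, our mass functions are listed focus by focus, and our lower bounds survive any error less than 1/2.

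The nearest result on mixtures concerns qualitative belief revision. Liberatore (2021) showed that mixed sequences of the usual revision operators stay within $\Delta_2^p$, a class for which some single operators are already hard. I know of no earlier classification for the mixture Kyburg described.

The idea that alternately maximizing and averaging yields polynomial space is Papadimitriou's (1985). We also use two standard results.

(Q) Deciding the truth of quantified Boolean formulas, with matrix in conjunctive normal form, is PSPACE-complete. The acceptance condition of a polynomial space computation can be written in polynomial time as such a formula, with any chosen input bits left as free variables (Stockmeyer and Meyer, 1973). Each level of the polynomial hierarchy reduces to formulas with some fixed number of quantifier blocks (Wrathall, 1976).

(S) Suppose the terms of an exponentially long sum are non-negative integers, computable in polynomial time with an oracle $O$. Then the sum can be approximated within a factor $1+\alpha$, deterministically, in time polynomial in the input length and $1/\alpha$, with an oracle for $\Sigma_2^p$ relative to $O$ (Stockmeyer, 1985).

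**3.** Let $\Omega$ be a finite frame. For a function $u$ on $\Omega$ write $P(u)=\sum_x P(x)u(x)$. The distance between probability functions $P$ and $Q$ is $\max_A|P(A)-Q(A)|$. Two sets are *within $\delta$* of each other if every member of each is within $\delta$ of a member of the other. A weighted sum of sets $\sum w_iK_i$ consists of all $\sum w_iP_i$ with $P_i\in K_i$.

Let $\Delta(F)$ be the set of probability functions concentrated on $F$. The convex set that corresponds to a mass function $m$ is (Dempster, 1967)

$$\mathrm{Core}(m)=\sum_F m(F)\,\Delta(F),$$

the sum being over the foci of $m$. Its lower and upper probabilities are the belief and plausibility functions of $m$.

Now let $K$ be any non-empty closed convex set of probability functions. We consider two kinds of step.

A *Bayesian step* is given by a likelihood $L:\Omega\to[0,1]$. It replaces each $P\in K$ by $P|L=LP/P(L)$, and we call the result $K|L$. We require that $P(L)>0$ for every $P\in K$. Conditionalization on a proposition is the case in which $L$ takes only the values 0 and 1.

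A *Dempster step* is given by a mass function $\mu$. Write $K[C]=\{P\in K:P(C)=1\}$. The step replaces $K$ by

$$K\oplus\mu=\sum_C\mu(C)\,K[C].$$

We require that there be *no conflict*: $K[C]$ must be non-empty for each focus $C$ of $\mu$. In that case $K[C]$ is the result of maximum likelihood conditioning on $C$. (See note 2.)

Both steps preserve closedness and convexity. For positive weights that sum to 1, and with $Z=\{x:L(x)=0\}$, we have

$$\Big(\sum w_iK_i\Big)[C]=\sum w_i\,K_i[C],\qquad (K|L)[C]=K[C\cup Z]\,\big|\,L. \tag{1}$$

The first identity gives

$$\mathrm{Core}(m)\oplus\mu=\sum_{F,C}m(F)\mu(C)\,\Delta(F\cap C).$$

So on belief functions a Dempster step is Dempster's rule of combination, and "no conflict" has the meaning it has in Shafer (1976). The same identity gives $(K\oplus\mu)\oplus\mu'=K\oplus(\mu\oplus\mu')$. Since also $(K|L)|L'=K|LL'$, each rule by itself is independent of order on all convex sets.

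A *history* consists of a frame, a prior mass function $m$, and a finite sequence of steps, applied in turn to $\mathrm{Core}(m)$ and each meeting the requirement above. Atoms and foci are listed, and all numbers are rationals written in binary. The final set is the *outcome*. A *run* is a maximal block of consecutive steps of one kind. If $\Omega$ refines a frame $\Theta$, the *outcome on $\Theta$* is the set of marginals.

**4.** We first record what happens when there is little or no mixing. This theorem is essentially contained in the work already cited.

**Theorem 1:** (a) If all the steps of a history are Bayesian, its upper and lower probabilities can be computed exactly in polynomial time. If all are Dempster steps, these probabilities can be computed within $\delta$ in randomized time polynomial in the length of the history and $1/\delta$.

(b) If a history has at most one Bayesian run, the lower probability of its outcome is a belief function.

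**Proof:** For Dempster steps, draw a focus from the prior and from each mass function, intersect them, and repeat. The observed frequencies estimate belief and plausibility.

For Bayesian steps, let $L$ be the product of the likelihoods, and put

$$N(A)=\sum_{F\subseteq A}m(F)\min_F L,\qquad D(A)=\sum_{F\not\subseteq A}m(F)\max_{F\setminus A}L .$$

One member of $\mathrm{Core}(m)$ both minimizes $P(L1_A)$ and maximizes $P(L1_{\bar A})$, with these two values. So the posterior lower probability of $A$ is

$$\frac{N(A)}{N(A)+D(A)}. \tag{2}$$

This proves (a).

For (b), let $U=\sum m(F)\max_F L$ and $g(A)=1-(N(A)+D(A))/U$. Then $0\le g<1$, and

$$g(A)=\frac1U\sum_F m(F)\int_{\min_F L}^{\max_F L}1\big[F\cap\{L>t\}\subseteq A\big]\,dt .$$

Thus $N$ and $g$ are non-negative combinations of the functions $1[G\subseteq A]$ with $G$ non-empty. Such combinations are closed under products and limits. Since (2) equals $(N/U)\sum_{k\ge0} g^k$, it is a belief function.

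A Dempster run before the Bayesian run merely changes $m$. By (1), a Dempster run after it produces a weighted sum of sets $\mathrm{Core}(m)[C\cup Z]\,|\,L$, and each $\mathrm{Core}(m)[C\cup Z]$ is again a core. The final lower probability is therefore an average of belief functions. ∎

**5.** A Dempster step averages the sets $K[C]$ with fixed weights. We now show that when it stands between two Bayesian steps, the weights can be made almost free. Fix $0<\varepsilon<1$ and define

$$K\vee\mu=\left\{\frac{\sum_C t_C\,\mu(C)P_C}{\sum_C t_C\,\mu(C)}\;:\;P_C\in K[C],\ \ \varepsilon\le t_C\le1\right\}.$$

Three properties follow from the definition.

(i) Every member of $K\vee\mu$ is a mixture of members of the sets $K[C]$. Hence $K\vee\mu$, like $K\oplus\mu$, is contained in $K$.

(ii) For any focus $C$ and any $P\in K[C]$, one such mixture gives $P$ weight at least $1-\varepsilon/\mu(C)$. To get it, take $t_C=1$ and every other $t$ equal to $\varepsilon$.

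(iii) $(K\vee\mu)[B]=K[B]\vee\mu$, since all the weights are positive.

**Lemma 1:** Suppose $\mu$ does not conflict with $K$. Add two new atoms $y,z$ to the frame and to every focus of $\mu$. Start from

$$\varepsilon K+(1-\varepsilon)\Delta(\{y,z\}),$$

conditionalize on not-$y$, combine with $\mu$, and conditionalize on not-$z$. The result is $K\vee\mu$, which is therefore closed and convex.

**Proof:** Write $1_z$ for the point mass at $z$. A member of the initial set has the form $\varepsilon P+(1-\varepsilon)(s1_z+(1-s)1_y)$, with $P\in K$ and $0\le s\le1$. The first step turns it into $tP+(1-t)1_z$, where $t=\varepsilon/(\varepsilon+(1-\varepsilon)s)$. As $s$ varies, $t$ ranges over $[\varepsilon,1]$, independently of $P$.

Since $t>0$, such a function is concentrated on $C\cup\{y,z\}$ exactly when $P\in K[C]$. So the second step yields all the functions

$$\sum_C\mu(C)\big(t_CP_C+(1-t_C)1_z\big),\qquad P_C\in K[C],\quad \varepsilon\le t_C\le 1 .$$

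Removing $z$ gives $K\vee\mu$. In both Bayesian steps the evidence has probability at least $\varepsilon$. ∎

**Lemma 2:** Suppose a set is obtained from $\mathrm{Core}(m)$ by a sequence of conflict-free operations $\oplus\mu$ and $\vee\mu$. Then it is the outcome of a history with two additional atoms for each $\vee$. Each $\oplus$ costs one Dempster run. Each $\vee$ costs one Dempster run and two conditionalizations on propositions. Any $\mu$ that is given as a combination of mass functions may be supplied one factor at a time.

**Proof:** Let there be $k$ operations $\vee$. Add atoms $y_1,z_1,\dots,y_k,z_k$ to the frame and to every focus of every item of evidence. Put

$$W_0(K)=K,\qquad W_j(K)=\varepsilon W_{j-1}(K)+(1-\varepsilon)\Delta(\{y_j,z_j\}).$$

The set $W_k(\mathrm{Core}(m))$ is a core, and we take it as the prior.

For $j\ge1$ we have $W_j(K)=\varepsilon^jK+(1-\varepsilon^j)V_j$, where $V_j$ is a fixed convex set concentrated on the new atoms. Restriction to a focus leaves $V_j$ unchanged, and any average of copies of $V_j$ is $V_j$. So $W_j$ commutes with $\oplus\mu$ and with $\vee\mu$.

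A Dempster run therefore carries $W_j(K)$ to $W_j(K\oplus\mu)$. The three steps of Lemma 1 carry it to $W_{j-1}(K)\vee\mu=W_{j-1}(K\vee\mu)$. When the sequence ends, all the added atoms have been removed. ∎

These lemmas give an approximate converse to Kyburg's observation that belief functions are special convex sets.

**Theorem 2:** Let $H$ be a non-empty closed convex set of probability functions on a finite frame $\Theta$, and let $\delta>0$. There is a history on a refinement of $\Theta$, consisting of a conditionalization, a Dempster step, and a conditionalization, whose outcome on $\Theta$ is within $\delta$ of $H$. For some $H$ and $\delta$, no history with fewer than two Bayesian runs has this property.

**Proof:** Choose rational $p_1,\dots,p_r$ whose convex hull is within $\delta/2$ of $H$. On $\Theta\times\{1,\dots,r\}$, give the focus $\{(\theta_1,1),\dots,(\theta_r,r)\}$ the mass $\prod_i p_i(\theta_i)$, and let $K$ be the core.

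Let $\mu$ give mass $1/r$ to each $C_i=\Theta\times\{i\}$. Then $K[C_i]$ has just one member, and its marginal is $p_i$. By (i), (ii) and convexity, the marginal of $K\vee\mu$ is within $r\varepsilon$ of the hull of the $p_i$. Take $\varepsilon\le\delta/(2r)$ and apply Lemma 1. The atoms $y,z$ end with probability 0, and may be counted under any element of $\Theta$.

The last assertion follows from Theorem 1(b). Marginals and limits of belief functions are belief functions, while the lower probability in Seidenfeld's example (Kyburg, 1984, note 3) is not one. ∎

**6.** The main theorems rest on two further lemmas. One turns a formula into a history, and the other evaluates a history.

Let $\Phi$ be a prenex quantified Boolean formula whose matrix is a conjunction of $M\ge1$ clauses. Let it have $n\ge1$ variables, counting any free ones. Take a frame containing an atom $o$, an atom for each literal, and possibly other atoms. Each literal *owns* its atom, and may own some of the other atoms. No atom has two owners, and $o$ has none.

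For a partial truth assignment $a$, let $C_a$ be the frame less all atoms owned by literals that $a$ makes false. For a variable $\xi$, let $\mu_\xi$ give mass 1/2 to $C_{\xi=0}$ and mass 1/2 to $C_{\xi=1}$. For a block $X$ of variables, let $\mu_X$ be the combination of the $\mu_\xi$ with $\xi\in X$. It is uniform over the sets $C_a$, where $a$ ranges over assignments to $X$.

**Lemma 3:** Let $m$ give mass $1/(2M)$, for each clause, to the set consisting of $o$ and the atoms of the literals of that clause. Suppose the remaining foci omit $o$, and meet $C_a$ for every assignment $a$.

Starting from $\mathrm{Core}(m)$, go through the quantifier blocks from the innermost outward. Apply $\oplus\mu_X$ for a universal block $X$, and $\vee\mu_X$ for an existential one. Call the result $K$.

Then there is no conflict. For each assignment $v$ to the free variables, $K[C_v]$ is a non-empty subset of $\mathrm{Core}(m)[C_v]$, and

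$$\min_{P\in K[C_v]}P(o)\ \ \begin{cases}\ \le n2^n\varepsilon&\text{if }\Phi(v)\text{ is true},\\[2pt] \ \ge\rho&\text{if }\Phi(v)\text{ is false},\end{cases}$$

where $\rho=2^{-n}/(2M)$.

**Proof:** At any stage, let $a$ range over assignments to the variables not yet treated. Let $f(a)$ be the least value of $P(o)$ among members of the current set that are concentrated on $C_a$.

Initially every focus meets $C_a$, so such members exist. The mass of a clause is forced onto $o$ exactly when $a$ falsifies the clause. So $f(a)$ is the number of false clauses divided by $2M$.

Now treat a block $X$, and let $b$ range over its assignments. By (1) and (iii), the members of the new set concentrated on $C_a$ are formed from the members of the old set concentrated on the sets $C_{ab}$. These exist by induction. So the operation is free of conflict, and the new function $f'$ is defined.

For a universal block, $f'(a)$ is the average of the $f(ab)$. For an existential block, (i) and (ii) give

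$$\min_b f(ab)\le f'(a)\le\min_b f(ab)+2^n\varepsilon .$$

On assignments that make the treated subformula true, the upper bound for $f$ starts at 0 and grows by at most $2^n\varepsilon$ with each block. On those that make it false, the lower bound starts at $1/(2M)$. It is unchanged by an existential block, and is divided by $2^{|X|}$ at a universal block $X$. This proves the two inequalities. The inclusion follows from (i). ∎

**Lemma 4:** Given a history, a rational $u:\Omega\to[-1,1]$, and $0<\delta\le1$, the maximum of $P(u)$ over the outcome can be computed within $\delta$ in space polynomial in the input length and $\log(1/\delta)$. For each fixed $r$, on histories with at most $r$ runs, it can be computed within $\delta$ in time polynomial in the input length and $1/\delta$, with an oracle from the polynomial hierarchy.

**Proof:** Let $K_0$ be the prior core, and $K_1,\dots,K_r$ the sets after the successive runs. Replace each Bayesian run by one step with the product likelihood.

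Let $\eta$ be the product, over the prior and all the original steps, of the least positive mass or likelihood value in each. Then $\log(1/\eta)$ is polynomial in the length of the history.

Call a member of $K_0$ *pure* if it is obtained by sending the mass of each focus to a single atom. Call a member of $K_t$ pure if it is obtained from pure members of $K_{t-1}$. By induction, each $K_t$ is the convex hull of its pure members, and hence so is each $K_t[C]$. Each step multiplies the lower bound on the positive coordinates of pure members by at least its least positive mass or likelihood value. So all these coordinates are at least $\eta$. For the same reason, if run $t$ is Bayesian with likelihood $L$, then

$$P(L)\ge\eta\quad\text{for all }P\in K_{t-1}. \tag{3}$$

Put $\alpha_t=12^{t-r}\delta/100$ and $\gamma_t=(\eta/3)^{r-t}\delta/100$. A *query at level $t$* is a pair $(C,u)$, with $K_t[C]$ non-empty and $u$ any rational-valued function on $\Omega$. An *answer* is a vector $Q$ for which there is a pure *witness* $P\in K_t[C]$ such that

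$$e^{-\alpha_t}P\le Q\le e^{\alpha_t}P,\qquad P(u)+\alpha_tP(|u|)+\gamma_t\ \ge\ \max_{P'\in K_t[C]}P'(u). \tag{4}$$

If $Q$ answers the original query $(\Omega,u)$ at level $r$, then $Q(u)$ is within $\delta$ of the maximum we want.

At level 0 we answer exactly, by sending the mass of each focus $F$ to an atom of $F\cap C$ at which $u$ is greatest. For level $t\ge1$, write $\alpha=\alpha_{t-1}$ and $\gamma=\gamma_{t-1}$. There are two cases.

*Run $t$ is a Dempster run.* Let $\sigma$ range over the choices of one focus from each step. Let $w_\sigma$ be the product of their masses, and $C_\sigma$ their intersection. By (1),

$$K_t[C]=\sum_\sigma w_\sigma K_{t-1}[C\cap C_\sigma].$$

Obtain answers $Q_\sigma$, with witnesses $P_\sigma$, to the queries $(C\cap C_\sigma,u)$. Return $\sum w_\sigma Q_\sigma$, computing each coordinate within a factor $e^\alpha$. The inequalities (4) add, so this is an answer with witness $\sum w_\sigma P_\sigma$.

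*Run $t$ is Bayesian.* For each multiple $a$ of $\gamma$ with $|a|\le\max|u|+1$, obtain an answer to the query $(C\cup Z,\ L\cdot(u-a))$. Multiply the answer and its witness by $L$ and normalize them, obtaining $Q_a$ and $P_a\in K_t[C]$. These agree within a factor $e^{2\alpha}$. Return a $Q_a$ for which the score

$$s_a=Q_a(u)+8\alpha Q_a(|u|)$$

is greatest.

To check this choice, let $h$ be the maximum in (4), and consider an $a$ with $h-\gamma\le a\le h$. The maximum for the corresponding query at level $t-1$ is non-negative. Divide its second inequality in (4) by the probability of the evidence under its witness. By (3),

$$a-P_a(u)\le\alpha P_a(|u|)+\alpha|a|+\gamma/\eta .$$

If the left side is positive, then $|a|\le(a-P_a(u))+P_a(|u|)$. Substituting, and using $\alpha\le1/2$, we get $a-P_a(u)\le4\alpha P_a(|u|)+2\gamma/\eta$. This is trivial if the left side is not positive. So for this $a$,

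$$h\le P_a(u)+4\alpha P_a(|u|)+3\gamma/\eta .$$

Since $\alpha\le1/100$, we have $|Q_a-P_a|\le3\alpha P_a$ in each coordinate, for every $a$. Hence

$$P_a(u)+4\alpha P_a(|u|)\ \le\ s_a\ \le\ P_a(u)+12\alpha P_a(|u|).$$

The greatest score is therefore at least $h-3\gamma/\eta$, and the returned vector satisfies (4) at level $t$.

In both cases there is room to round the answer by a further factor $e^\alpha$. The positive coordinates of witnesses are at least $\eta$, so all answers can be written with a common denominator of polynomial length. The length of a query grows by an additive polynomial amount at each level.

Each level of the recursion stores a query, a loop index, and a running sum or a best candidate. The space used is therefore polynomial.

If $r$ is fixed, then $1/\alpha_0$ is a constant multiple of $1/\delta$. Suppose level $t-1$ is computed in polynomial time with an oracle from the polynomial hierarchy. The sums in the first case have non-negative terms, so (S) applies after denominators are cleared. The maximization in the second case is a binary search with an NP oracle relative to level $t-1$. So level $t$ also is computed with an oracle from the hierarchy, and we climb only $r$ times. ∎

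**Theorem 3:** Consider histories as defined in section 3, in which Bayesian evidence has positive lower probability and Dempster evidence is free of conflict.

(a) Upper and lower probabilities of the outcome can be computed within $2^{-p}$ in space polynomial in $p$ and the length of the history.

(b) For each fixed $0<\delta<1/2$, it is PSPACE-hard to distinguish histories in which a given atom ends with upper probability at most $\delta$ from those in which it ends with upper probability at least $1-\delta$. This holds even if every Bayesian step is conditionalization on a proposition, and every Dempster step has two foci of mass 1/2.

(c) If the number of runs is bounded by a constant, approximation within any fixed error is in the polynomial hierarchy. Conversely, each level of the hierarchy reduces to the problem in (b) with some constant number of runs.

**Proof:** Lemma 4 gives (a) and the first half of (c).

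For (b) we may take $\delta$ rational. Let $\Phi$ have no free variables. In Lemma 3, let the remaining foci be two unowned atoms: $\{b\}$ with mass $\beta=\delta\rho$, and $\{c\}$ with mass $1/2-\beta$. Take $\varepsilon=\delta\beta/(n2^n)$. Realize $K$ by Lemma 2, and then conditionalize on $\{o,b\}$, which has probability at least $\beta$. The upper probability of $b$ is now

$$\frac{\beta}{\beta+\min_{P\in K}P(o)} .$$

By Lemma 3 this is at least $1-\delta$ if $\Phi$ is true, and at most $\delta$ if $\Phi$ is false. The history is constructed in polynomial time, so (b) follows from (Q).

A formula with $k$ quantifier blocks needs at most $3k+1$ runs, which gives the rest of (c). ∎

Theorem 3 concerns a single number. We can also say which convex sets have short histories.

Let $\Theta$ have $d$ atoms. Let $\Phi$ have $d\ell$ free variables, read as the binary digits $v_{\theta j}$, $0\le j<\ell$, of a vector $v$ of non-negative integers indexed by $\Theta$. Suppose $\Phi$ is satisfiable and $\Phi(0)$ is false. With $|v|=\sum_\theta v_\theta$, define

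$$H(\Phi)=\text{the convex hull of }\{\,v/|v|:\Phi(v)\text{ is true}\,\}.$$

**Theorem 4:** Let $\delta=2^{-p}$, with $p\ge1$, and let histories be as in section 3.

(a) From $\Phi$ and one vector that satisfies it, we can construct a history on a refinement of $\Theta$ whose outcome on $\Theta$ is within $\delta$ of $H(\Phi)$.

(b) From a history on a refinement of $\Theta$, we can construct a formula $\Phi$ such that $H(\Phi)$ is within $\delta$ of the outcome on $\Theta$.

Both constructions take time polynomial in the input length and $p$.

**Proof:** (a) Let $p^*\in H(\Phi)$ be the given vector, normalized. Put

$$\kappa=\frac1{4d2^\ell},\qquad\beta=\frac{\delta\kappa}{12},\qquad\lambda=\delta\rho\beta,\qquad\varepsilon=\frac{\lambda}{(n+1)2^n}.$$

Besides $o$ and the atoms of the literals, take atoms $a_{\theta j}$ and $\bar a_{\theta j}$, owned by $v_{\theta j}$ and by its negation respectively. Take also unowned atoms $e$, $c$, and $b_\theta$ for $\theta\in\Theta$. The prior $m$ has the following foci:

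- the clause foci of Lemma 3, with $e$ added to each;
- each $\{a_{\theta j},\bar a_{\theta j},e\}$, with mass $\kappa2^j$;
- each $\{b_\theta\}$ for which $p^*(\theta)>0$, with mass $\beta p^*(\theta)$;
- $\{c\}$, with the remaining mass.

Count $a_{\theta j}$ and $b_\theta$ under $\theta$, and the other atoms under any element of $\Theta$.

Apply the operations of Lemma 3, obtaining $K$. Then form $K'=K\vee\mu_X$, where $X$ is the block of free variables. Realize $K'$ by Lemma 2, and finish with three steps:

1. A Bayesian step with likelihood 1 at $o$ and $\lambda$ elsewhere.
2. A Dempster step with mass 1/2 on $E=\text{not-}e$, and mass 1/2 on $G=\{e,c\}\cup\{b_\theta:\theta\in\Theta\}$.
3. Conditionalization on the set of all the $a_{\theta j}$ and $b_\theta$.

The set $\mathrm{Core}(m)[G]$ has one member. Since $G$ contains no owned atom, that member is also the only member of $K'[G]$. Step 1 leaves it unchanged.

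The set $\mathrm{Core}(m)[E]$ is a core that satisfies the hypotheses of Lemma 3. Restriction to $E$ commutes with $\oplus$ and $\vee$. So each member of $K'[E]$ is a mixture $P=\sum_v w_vP_v$ with $P_v\in K[E\cap C_v]$, and the conclusions of Lemma 3 hold for these sets. In particular, $P_v$ gives the atoms $a_{\theta j}$ belonging to $\theta$ total probability $\kappa v_\theta$.

Step 2 is thus free of conflict, and the evidence in step 3 has probability at least $\beta/2$. The outcome on $\Theta$ consists of the normalizations of the vectors

$$\beta p^*+\frac1J\Big(\beta p^*+\kappa\sum_v w_v\,v\Big),\qquad J=1-P(o)+\frac{P(o)}\lambda, \tag{5}$$

as $P$ ranges over $K'[E]$. Note that $J\ge1$ and $\kappa|v|\le1$.

The vectors $v$ that falsify $\Phi$ have total weight at most $P(o)/\rho\le\lambda J/\rho$. So they contribute mass at most $\lambda/\rho=\delta\beta$ to (5). The whole mass of (5) is at least $\beta$, and all its other terms are non-negative multiples of members of $H(\Phi)$. Every member of the outcome is therefore within $\delta$ of $H(\Phi)$.

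Conversely, let $v$ satisfy $\Phi$. By Lemma 3 and (ii) we can choose $P$ so that $P_v(o)\le n2^n\varepsilon$ and $w_v\ge1-2^n\varepsilon$. Then $P(o)\le\lambda$, so $J\le2$, and $1-w_v\le\lambda\le\beta$. The term of (5) belonging to $v$ has mass at least $\kappa/4$. The other terms together have mass at most $3\beta$. So the normalized vector is within $12\beta/\kappa=\delta$ of $v/|v|$. Since the outcome is convex, every member of $H(\Phi)$ is within $\delta$ of it.

(b) Let $H$ be the outcome on $\Theta$. By the minimax theorem, the distance from a probability function $q$ to $H$ is

$$\max_{u\in[0,1]^\Theta}\Big(q(u)-\max_{P\in H}P(u)\Big).$$

Using Lemma 4 and a sufficiently fine grid of functions $u$, we compute this within $\delta/4$ in polynomial space.

Choose $\ell=O(p+\log d)$ so that every probability function on $\Theta$ is within $\delta/4$ of some $v/|v|$. Accept $v$ if it is non-zero and the computed distance from $v/|v|$ to $H$ is at most $\delta/2$. Every accepted point is within $\delta$ of $H$, and so is every mixture of accepted points. Every member of $H$ is within $\delta/4$ of an accepted point. By (Q), acceptance can be written as a formula $\Phi(v)$. ∎

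**7.** It may be objected that these results depend on applying Dempster's rule to sets that are not cores. The obvious alternative is to keep only the intervals. After each Bayesian step we replace the set by the core of its lower probability, which is a belief function by Theorem 1. Dempster's rule is then needed only where Shafer defined it. But this does not make the mixture tractable.

**Theorem 5:** Suppose only the intervals are kept after each Bayesian step. For each fixed $\delta<1/2$, computing a final plausibility within $\delta$ is #P-hard under polynomial time Turing reductions. This holds even if the prior is vacuous, every Dempster step is a conflict-free combination with a simple support function, and every Bayesian step is conditionalization on a proposition of positive belief.

**Proof:** Say that we *discount* a set $R$ *with strength* $s$ when we combine with the simple support function that gives mass $s$ to the complement of $R$. Without conflict, this changes $\mathrm{Pl}(Y)$ to

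$$(1-s)\,\mathrm{Pl}(Y)+s\,\mathrm{Pl}(Y\setminus R).$$

Say that we *remove* $R$ when we conditionalize on its complement. By (2), for $Y$ disjoint from $R$ the new odds are

$$\frac{\mathrm{Pl}'(Y)}{1-\mathrm{Pl}'(Y)}=\frac{\mathrm{Pl}(Y)}{1-\mathrm{Pl}(Y\cup R)}. \tag{6}$$

Take a graph with $n$ vertices and at least one edge, and let $S$ be its number of vertex covers. Then $0<S<2^n$, and computing $S$ is #P-hard (Valiant, 1979).

Our frame consists of an atom $o$, a supply of spare atoms, and a supply of disjoint *blocks*, each a copy of the set of edges. Begin with the vacuous prior. For each vertex, discount with strength 1/2 the set of all copies of the edges at that vertex. Every non-empty union of blocks now has plausibility $1-S/2^n$, and so has odds $\omega=(2^n-S)/S$.

The following operations preserve two conditions. First, all non-empty unions of the remaining blocks have the same finite positive odds $\omega$. Second, $o$ and the unused spare atoms have plausibility 1. We never discount $o$, so there is no conflict.

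(A) Discount a spare atom $x$ with strength $s>0$, and remove it. For a union $Y$ of blocks, the discounting makes $1-\mathrm{Pl}(Y\cup\{x\})$ equal to $s(1-\mathrm{Pl}(Y))$. By (6) the odds become $\omega/s$.

(B) Set aside one block, discount the union of the other blocks with strength $1-s<1$, and remove the block set aside. By (6) the odds become $s\omega$.

(C) Set aside two blocks $R$ and $R'$, discount the union of the other blocks with strength 1/2, and remove $R$. A union $Y$ of the other blocks now has odds $\omega/2$, while $Y\cup R'$ has odds $\omega$. Now remove $R'$. By (6) the odds of $Y$ become $\omega(1+\omega)/(2+\omega)$.

In each case the set removed has plausibility less than 1, so the evidence has positive belief.

Let $T$ be a half-integer between 0 and $2^n$. Use (A) or (B) to multiply the odds by $T/(2^n-T)$. Then $\omega\ge1+2^{-n-1}$ if $S<T$, and $1/\omega\ge1+2^{-n-1}$ if $S>T$.

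Operation (C), followed by (A) with $s=2/3$, sends $\omega$ to

$$f(\omega)=\frac{3\omega(1+\omega)}{2(2+\omega)} .$$

By direct computation,

$$f(\omega)-1=(\omega-1)\,\frac{4+3\omega}{4+2\omega},\qquad\frac1{f(\omega)}-1=\Big(\frac1\omega-1\Big)\frac{4+3\omega}{3+3\omega}.$$

The first multiplier is at least 7/6 when $\omega\ge1$, and the second is at least 7/6 when $\omega\le1$. After $O(n)$ repetitions, a remaining block has plausibility greater than $1/2+\delta$ if $S<T$, and less than $1/2-\delta$ if $S>T$. Only $O(n)$ blocks and spare atoms are needed.

An approximation within $\delta$ therefore compares $S$ with $T$, and binary search finds $S$. ∎

**8.** These results bear on decisions. Suppose you are offered, for fifty cents, a ticket that pays a dollar if a certain atom obtains. On the criterion Kyburg used, buying is admissible when some probability function in your set gives it an expectation at least as great as that of declining. By Theorem 3, for an agent who mixes the two rules, deciding whether this one bet is admissible is PSPACE-hard. It remains so when the agent is assured that the upper probability is either below .01 or above .99.

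The difficulty is not the one of having too many parameters. All the atoms and masses are written out. If the same evidence were absorbed entirely by Dempster's rule, sampling would approximate the result quickly. The difficulty comes from the fact that Bayes' rule normalizes each probability function separately, while Dempster's rule averages functions that may be chosen separately for each focus. Lemma 1 shows that the two operations together allow a choice among the foci, and choices alternating with averages make a game.

Some limits should be stated. The upper bounds in Theorems 3 and 4 are proved only for the histories of section 3. The lower bounds carry over to any wider calculus that agrees with ours on those histories. The evidence in Theorem 3(b) has two proper foci, and I have not shown that simple support functions would suffice there. For the procedure that keeps only intervals they do suffice, but for that procedure I have proved only #P-hardness.

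Within these limits we can answer Kyburg's questions about power and price for the case he left open. Bayes' rule and Dempster's, used together, approximate every convex set, and they describe convex sets as compactly as quantified Boolean formulas do. The price is that reading off even a rough probability is as hard as any problem solvable in polynomial space.

**Notes**

1. Sampling works on a listed frame even when there is conflict. The plausibility of $A$ is the probability that the intersection of independently drawn foci meets $A$, divided by the probability that it is non-empty. Each of these events is a union of events of the form "$x$ lies in every focus drawn." Those have easily computed probabilities, and it is easy to sample conditionally on them. So the method of Karp, Luby and Madras (1989) applies. See also Moral and Wilson (1996).

2. The set $K\oplus\mu$ also has a direct statistical reading. Consider the joint distributions of a report $C$ and a state $x$ under which the report has distribution $\mu$, the report is always true, and the distribution of the state given each report lies in $K$. Their marginals on the state form $K\oplus\mu$.
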